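\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{1.2ex}{-1em}{\normalfont\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
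\newcommand{\sC}{\mathsf C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Optimal reversible dynamics in spin glasses]{Optimal Overlap Plateaus and Spectral Gaps for Reversible Diffusions in Mixed Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 82D30, 60K35; Secondary 82C44, 60J60}
\keywords{Mixed spherical spin glass, Langevin dynamics, Glauber dynamics, spectral gap, algorithmic threshold, TAP free energy}

\begin{document}

\begin{abstract}
We study all stationary reversible diffusions for a mixed spherical spin glass, with a finite mixture $\xi$ and no external field, in which the spins diffuse at most at unit speed. The stationary measure may depend on the disorder in any way, and auxiliary variables are allowed. We determine the smallest two-time overlap that such a dynamics can have at energy $-NE$ and times $1\ll t\ll N$. It vanishes exactly when $E$ is at most the algorithmic threshold $\ALG=\int_0^1\sqrt{\xi''}$. In the pure $p$-spin model with $p\ge3$ it equals $((E-E_\infty)/(E_0-E_\infty))^{2/p}$ between the threshold $E_\infty$ and the ground state $E_0$. Among dynamics with mean configuration zero, the largest spectral gap is of order $1$ for $E<\ALG$ and of order $1/N$ for $\ALG<E<E_0$. For Ising spins we prove the obstruction only: the Glauber dynamics of any measure whose mean energy lies beyond the Ising algorithmic threshold keeps a positive overlap for order $N$ sweeps. The main tool is a dimension-free Jensen inequality for the slow modes of an arbitrary reversible diffusion.
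\end{abstract}

\maketitle

\section{Introduction}

At low temperature, Langevin dynamics for the Gibbs measure of a spherical $p$-spin glass is slow \cite{GJ,BJ}. Badiei Khuzani \cite{BK} recently expressed lower bounds on its relaxation time through the energies of minima and saddles. His argument assumes an even mixture with strictly separated index thresholds $E_0>E_1>E_2$. Deep sublevel sets then split into antipodal pairs of wells, and a sign distinguishing the two wells of each pair is a slow observable. He points out that these bounds do not apply to tempered versions of the dynamics, and he suggests that the breakdown of his hypothesis marks a true phase boundary.

Both comments raise the same question. How much of the slowness is due to the landscape, and how much to the choice of the Gibbs measure? Someone who only wants to move quickly among low-energy configurations can change the stationary measure. One can penalize narrow wells, couple several replicas, or let the temperature diffuse. We ask how much can be gained from all such changes together, even with unlimited computation on the given disorder.

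We answer this for every finite spherical mixture without external field. The onset of a plateau in the two-time overlap can be postponed until the algorithmic threshold $\ALG$, and no further. Beyond it, we find the least possible height of the plateau at every energy.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:plateau} bounds from below the equilibrium overlap, up to time $cN$, of every reversible diffusion whose spins diffuse at most at unit speed. The bound is an explicit function $q_*$ of the energy. It is attained, to any accuracy, by a Langevin dynamics with spectral gap of order one.
\item Theorem~\ref{thm:bary} identifies the lowest energy of a rapidly mixing dynamics with a given mean configuration. For mean zero, the optimal spectral gap drops from order $1$ to order $1/N$ at $\ALG$ (Corollary~\ref{cor:gap}). Neither evenness nor a separation of thresholds is assumed.
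\item Theorem~\ref{thm:ising} proves a positive plateau beyond the Ising algorithmic threshold, for the Glauber dynamics of an arbitrary measure on the hypercube.
\end{itemize}
All the obstructions follow from one deterministic result, Theorem~\ref{thm:jensen}. It compares a configuration with its projection on the slow eigenfunctions of the generator, for any function that is locally concave up to a quadratic form of bounded Hilbert--Schmidt norm.

\subsection{Related work}

\paragraph{Spectral gaps of Gibbs measures.}
Exponentially slow mixing at low temperature is proved for spherical models in \cite{GJ,BJ,BK}, and for Ising models in \cite{BJ,Sel,KW}, under various assumptions. These results reach much longer times than ours, but they concern the Gibbs measure. For arbitrary measures the time scale $N$ is optimal.

\paragraph{The algorithmic threshold.}
Subag's Hessian descent \cite{Sub21} reaches $\ALG$ on the sphere. El Alaoui, Montanari and Sellke \cite{AMS} introduced the Ising analogue and reached it by message passing, assuming that their variational problem has a minimizer. Huang and Sellke \cite{HS1} proved for even mixtures that algorithms Lipschitz in the disorder cannot do better. Their hypothesis compares outputs on different instances, whereas we fix one instance and allow any dependence on it. The closest single-instance results I know are \cite[Section~3.7]{HS1} and the certificates of Sandhu and Shi \cite{SS}. Both treat distributions that are given as sums of high-dimensional random increments, as in Subag's algorithm. We assume no such representation.

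\paragraph{Modified measures and dynamics.}
Physicists have delayed the dynamical transition by biasing the measure, for hard spheres \cite{MSSZ} and for constraint satisfaction problems \cite{BRS}. Coupled replicas are used for a similar purpose in \cite{Bal}. These works consider specific families of measures. Theorem~\ref{thm:plateau} carries out the optimization over all measures for spherical spin glasses. Kent-Dobias \cite{KD} studies persistent walkers in the same models. These are not reversible and are outside our scope.

\paragraph{Borrowed ideas.}
Our potentials are generalized Thouless--Anderson--Palmer (TAP) functionals \cite{Sub18,CPS}, with the nonmonotone order parameters of \cite{AMS}. The Hessian of such a potential is used algorithmically in \cite{JSS}. Gaining concentration from many orthogonal vectors, as in Appendix~\ref{app}, is an idea of Subag \cite{Sub18}. The construction in Section~\ref{sec:fast} is a smoothed form of his randomized algorithm \cite{Sub21}; see also \cite{SS,HS2}. The main new contribution is the obstruction proved in Sections~\ref{sec:jensen} and~\ref{sec:tap}.

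\section{Notation and landscape preliminaries}

\subsection{The mixed model}

Throughout, $\xi(t)=\sum_{p=2}^P\gamma_p^2t^p$ is a nonzero polynomial, and
\[
 H_N(x)=\sum_{p=2}^P\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^NJ^{(p)}_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad x\in\R^N,
\]
with independent standard Gaussian couplings. We give $\R^N$ the \emph{normalized} inner product $\ip xy=N^{-1}\sum_ix_iy_i$, with norm $|x|$. Gradients and Hessians of functions on $\R^N$ refer to this inner product. Let $B_N=\{|x|\le1\}$ and $S_N=\{|x|=1\}$. As a Riemannian manifold, $S_N$ is the usual round sphere of radius $\sqrt N$.

We call $f=-H_N/N$ the \emph{depth}. Its covariance is $N^{-1}\xi(\ip xy)$. ``With high probability'' refers to an event for the disorder whose probability tends to one. Constants never depend on $N$. We use the standard derivative bound \cite[Proposition~2.12]{HS2}: for some $L=L(\xi)$, with high probability,
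\begin{equation}\label{eq:der}
 \sup_{x\in B_N}\|\nabla^kf(x)\|_{\op}\le L,\qquad k=0,1,2,3.
\end{equation}

\subsection{Thresholds}

For $q\in[0,1]$, the maximum of $f$ on $\{|x|^2=q\}$ converges in probability to the ground-state constant $E_0(q)$ of the mixture $t\mapsto\xi(qt)$, given by the zero-temperature Crisanti--Sommers formula \cite{CS,JT}. By \eqref{eq:der}, the convergence is uniform in $q$ and the limit is continuous. Write $E_0=E_0(1)$, and define
\begin{gather*}
 \ALG=\int_0^1\sqrt{\xi''(t)}\,\dd t,\qquad
 \cT_N(x)=f(x)+\int_{|x|^2}^1\sqrt{\xi''(t)}\,\dd t,\\
 E_*(q)=E_0(q)+\int_q^1\sqrt{\xi''(t)}\,\dd t,\qquad
 q_*(E)=\min\{q\in[0,1]:E_*(q)\ge E\},
\end{gather*}
with $\min\varnothing=1$. Then $E_*(0)=\ALG$ and $E_*(1)=E_0$. The function $q_*$ is nondecreasing, is left-continuous on $(-\infty,E_0]$, and vanishes exactly for $E\le\ALG$.

\subsection{Reversible diffusions}

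Let $M$ be a compact connected Riemannian manifold without boundary, and let $\mu$ be a probability measure on $M$ with smooth positive density $\varrho$. The operator $\mathcal L=\Delta+\nabla\log\varrho\cdot\nabla$ generates a diffusion that is reversible for $\mu$. Let $\gamma$ be the spectral gap of $-\mathcal L$, and let $\Pi_a$ be the projection on its eigenvalues in $[0,a]$.

For a Lipschitz map $G$ from $M$ to a Euclidean space, put $\|G\|^2=\E_\mu|G|^2$ and $\cE(G)=\E_\mu\|\dd G\|_{\HS}^2$. Operators act on $G$ coordinatewise. The map $\Pi_aG$ is smooth, and
\begin{equation}\label{eq:spec}
 \cE(\Pi_aG)\le a\|G\|^2,\qquad \|G-\Pi_aG\|^2\le\cE(G)/a .
\end{equation}

\begin{definition}[Reversible diffusion]\label{def:diff}
A \emph{reversible diffusion} is a triple $(M,\mu,\sigma)$, with $(M,\mu)$ as above and a map $\sigma:M\to S_N$ such that $|\sigma(u)-\sigma(u')|\le N^{-1/2}\operatorname{dist}(u,u')$. Its \emph{barycenter} and \emph{two-time overlap} are
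\[
 b=\E_\mu\sigma,\qquad \sC(t)=\E_\mu\ip{\sigma}{e^{t\mathcal L}\sigma}.
\]
It is a \emph{Langevin dynamics on the sphere} if $M=S_N$ and $\sigma$ is the identity.
\end{definition}

The condition on $\sigma$ says that it is $1$-Lipschitz for the ordinary Euclidean norm. This fixes the unit of time. The dynamics of \cite{GJ,BK} is the case $M=S_N$, $\varrho\propto e^{-\beta H_N}$.

\section{Main results}

In each theorem, a single event for the disorder works for all dynamics at once. In particular $M$, $\mu$ and $\sigma$ may be chosen after seeing $H_N$.

\begin{theorem}[Optimal plateau]\label{thm:plateau}
For every $\eps>0$ there is $c=c(\xi,\eps)>0$ such that the following hold with high probability.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Every reversible diffusion satisfies
\[
 \sC(t)\ge\E_\mu\,q_*\bigl(f(\sigma)-\eps\bigr)-\eps\qquad\text{for }0\le t\le cN .
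\]
\item For every $E\le E_0$ there is a Langevin dynamics on the sphere with $\gamma\ge c$, with $\mu(f\ge E-\eps)\ge1-\eps$, and with
\[
 \sC(t)\le q_*(E)+\eps+e^{-ct}\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

Letting $\eps\downarrow0$ after $N\to\infty$, we see that $q_*(E)$ is the least possible overlap at depth $E$ and times $1\ll t\ll N$.

\begin{theorem}[Energy of rapidly mixing dynamics]\label{thm:bary}
For every $\eps>0$ there are $c,C>0$, depending on $\xi$ and $\eps$, such that the following hold with high probability.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Every reversible diffusion with $\gamma\ge C/N$ satisfies $\E_\mu f(\sigma)\le\cT_N(b)+\eps$.
\item For every $x\in B_N$ there is a Langevin dynamics on the sphere with $\gamma\ge c$, $|b-x|\le\eps$ and $\E_\mu f\ge\cT_N(x)-\eps$. If $x=0$, one can take $b=0$.
\end{enumerate}
\end{theorem}

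\begin{corollary}[Optimal spectral gap]\label{cor:gap}
Let $\Gamma_N(E)$ be the supremum of $\gamma$ over reversible diffusions with $b=0$ and $\E_\mu f(\sigma)\ge E$. For fixed $E$ there are $c,C>0$ such that, with high probability,
\[
 c\le\Gamma_N(E)\le1\quad\text{if }E<\ALG,\qquad
 \frac cN\le\Gamma_N(E)\le\frac CN\quad\text{if }\ALG<E<E_0 .
\]
The lower bounds are attained by Langevin dynamics on the sphere.
\end{corollary}

\begin{corollary}[Pure model]
For $\xi(t)=t^p$ with $p\ge3$, one has $\ALG=E_\infty=2\sqrt{(p-1)/p}$, and the optimal plateau is
\[
 q_*(E)=\Bigl(\frac{E-E_\infty}{E_0-E_\infty}\Bigr)^{2/p},\qquad E_\infty\le E\le E_0 .
\]
\end{corollary}

Indeed, homogeneity gives $E_*(q)=E_\infty+(E_0-E_\infty)q^{p/2}$, and $E_0>E_\infty$ by \cite{ABC}.

We turn to Ising spins. For a step function $\zeta:[0,1]\to[0,\infty)$, not necessarily monotone, let $\Phi$ be the Cole--Hopf solution of
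\begin{equation}\label{eq:pde}
 \partial_t\Phi+\tfrac12\xi''(t)\bigl(\partial_{xx}\Phi+\zeta(t)(\partial_x\Phi)^2\bigr)=0,\qquad\Phi(1,x)=|x| .
\end{equation}
The Ising algorithmic threshold of \cite{AMS,HS1} is
\[
 \ALG^{\mathrm{Is}}=\inf_\zeta\mathsf P(\zeta),\qquad
 \mathsf P(\zeta)=\Phi(0,0)-\frac12\int_0^1t\,\xi''(t)\zeta(t)\,\dd t .
\]
Those papers extend $\mathsf P$ by continuity to a larger class of functions, which does not change the infimum. The Glauber dynamics of a measure $\mu$ on $\{\pm1\}^N$ resamples each spin at rate one from its conditional law. Its $b$, $\gamma$ and $\sC(t)$ are defined as before.

\begin{theorem}[Ising spins]\label{thm:ising}
For every $\eps>0$ there are $c,C>0$ such that, with high probability, every probability measure $\mu$ on $\{\pm1\}^N$ with $\E_\mu f\ge\ALG^{\mathrm{Is}}+\eps$ has a Glauber dynamics satisfying $\sC(t)\ge c$ for $0\le t\le cN$. If moreover $b=0$, then $\gamma\le C/N$.
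\end{theorem}

\begin{remark}[Scope]
The theorems concern reversible dynamics in equilibrium. They say nothing about annealing schedules, nonreversible drifts, or nonlocal jumps. We do not prove a converse to Theorem~\ref{thm:ising}.
\end{remark}

\subsection{Reading the theorems}

\paragraph{The shape of the optimum.}
The best dynamics freezes a point $x$ of maximal depth on the inner sphere $|x|^2=q$. It then mixes quickly among the outputs of Hessian descent started at $x$. These two stages give the two terms of $E_*(q)$. Theorem~\ref{thm:plateau} says that no other design gives a smaller overlap at the same energy.

\paragraph{Which dynamics are covered.}
Taking $M=S_N^k$ allows any number of replicas with any smooth coupling. Taking $M=S_N\times M'$ allows auxiliary variables of arbitrary speed, such as a diffusing temperature. One can also take for $M$ a sphere of random seeds. Theorem~\ref{thm:bary}(i) then shows that an $o(\sqrt N)$-Lipschitz map from the uniform measure on $S_n$ to $S_N$, however it was fitted to $H_N$, cannot produce centered samples of mean depth $\ALG+\eps$.

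\paragraph{The phase boundary.}
Centered dynamics with gap of order one exist arbitrarily close to the ground-state energy if and only if $\ALG=E_0$. This holds for the full-RSB mixtures of \cite{Sub21}. In the pure model, the transition in Corollary~\ref{cor:gap} occurs at $E_\infty$, strictly before the saddle level $E_1$ used in \cite{BK}.

\section{A Jensen inequality for slow modes}\label{sec:jensen}

This section is deterministic. Let $\Omega$ be a compact convex subset of the unit ball of a finite-dimensional Euclidean space, and let $\pi$ be the nearest-point projection on $\Omega$. Balls $B(y,r)$ are closed.

\begin{definition}[Almost concavity]\label{def:ac}
Let $K\ge1$ and $\kappa=1/K$. A $C^1$ function $U$ on $\Omega$ is \emph{$K$-almost concave} if $|U|$, $|\nabla U|$ and the Lipschitz constant of $\nabla U$ are at most $K$, and if for each $y\in\Omega$ there is a symmetric operator $A$ with $\|A\|_{\HS}\le K$ such that
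\begin{equation}\label{eq:ac}
 \ip{\nabla U(z)-\nabla U(z')}{z-z'}\le\ip{z-z'}{A(z-z')}-\kappa|z-z'|^2
\end{equation}
for all $z,z'\in\Omega\cap B(y,\kappa)$.
\end{definition}

The operator $A$ varies with $y$, so such a function can have very many local maxima.

\begin{theorem}[Jensen inequality for slow modes]\label{thm:jensen}
For all $K\ge1$ and $\eps\in(0,1]$ there is $\Lambda=\Lambda(K,\eps)$ with the following property. For every $K$-almost concave $U$ on $\Omega$, every $(M,\mu)$, and every $1$-Lipschitz map $X:M\to\Omega$, there is $a\in[1,\Lambda]$ such that $m=\Pi_aX$ satisfies
\[
 \bigl\|\bigl(U(X)-U(\pi m)\bigr)_+\bigr\|\le\eps .
\]
\end{theorem}

The constant $\Lambda$ depends on neither dimension. Note that $\cE(X)$ can be as large as the dimension, so $X$ need not be close to $m$.

The proof improves $X$ by gradient ascent while penalizing changes of its slow part. The result $Y$ nearly solves $\nabla U(Y)=h$ for a slow field $h$. Almost concavity then forces $Y$ itself to be slow, and hence close to $m$. The last step rests on a Lyapunov--Schmidt type reduction, which we prove first.

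\subsection{Correcting approximate critical points}

Let $\mathsf N(y)=\{n:\ip n{z-y}\le0\text{ for all }z\in\Omega\}$ be the normal cone at $y\in\Omega$. For a vector $h$, put
\[
 \res(y,h)=\operatorname{dist}\bigl(\nabla U(y)-h,\ \mathsf N(y)\bigr).
\]

\begin{lemma}[Corrector]\label{lem:corr}
Let $U$ be $K$-almost concave. There are $\theta_0=\theta_0(K)>0$, symmetric operators $A(z)$, $z\in\Omega$, with $\|A(z)\|_{\HS}\le2K$, and a map $\Psi:\{\res\le\theta_0\}\to\Omega$ with the following properties. If $z=\Psi(y,h)$, $z'=\Psi(y',h')$ and $|y-y'|\le\theta_0$, then
\begin{equation}\label{eq:corr}
 |z-y|\le4K\res(y,h),\qquad |z-z'|\le4K\bigl(|h-h'|+|A(z)(y-y')|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a Lipschitz choice of $A$.}
For $0<r\le\kappa$, let $\mathcal A_r(y)$ be the closed convex set of symmetric operators satisfying \eqref{eq:ac} on $\Omega\cap B(y,r)$. Let $A_r(y)$ be its element of least Hilbert--Schmidt norm, and put $n_r(y)=\|A_r(y)\|_{\HS}^2\le K^2$. The sets decrease with $r$, so $\|A_r(y)-A_{r'}(y)\|_{\HS}^2\le n_r(y)-n_{r'}(y)$ for $r'<r$. In particular $n_r(y)$ is nondecreasing in $r$, and $A_r(y)$ is measurable in $r$.

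Let $s=|y-y'|\le\kappa/4$ and $r\in[\kappa/2,3\kappa/4]$. Both $A_r(y)$ and $A_r(y')$ lie in $\mathcal A_{r-s}(y')$, and so does their midpoint. Both have squared norm at most $n_{r+s}(y')$. The parallelogram identity gives
\[
 \|A_r(y)-A_r(y')\|_{\HS}^2\le4\bigl(n_{r+s}(y')-n_{r-s}(y')\bigr).
\]
Let $\bar A(y)\in\mathcal A_{\kappa/2}(y)$ be the average of $A_r(y)$ over $r\in[\kappa/2,3\kappa/4]$. Averaging the last display yields
\[
 \|\bar A(y)-\bar A(y')\|_{\HS}^2\le32K^3|y-y'| .
\]
This bound is trivial for $|y-y'|>\kappa/4$, so it holds on all of $\Omega$.

On a maximal $s_0$-separated subset of $\Omega$, the map $\bar A$ is Lipschitz with constant $L_A=(32K^3/s_0)^{1/2}$. Extend this restriction by Kirszbraun's theorem to an $L_A$-Lipschitz map $A$ on $\Omega$. Then $\|A-\bar A\|_{\HS}\le2(32K^3s_0)^{1/2}$, which is at most $\kappa/2$ for a suitable $s_0=s_0(K)$. Hence $\|A\|_{\HS}\le2K$, and
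\begin{equation}\label{eq:field}
 \ip{\nabla U(z)-\nabla U(z')}v\le\ip v{A(z)v}-\tfrac\kappa2|v|^2\qquad\text{if }v=z-z',\ |v|\le\kappa/2 .
\end{equation}

\emph{Step 2: a variational inequality.}
Put $\rho=\kappa/(4+4L_A)$, $\theta_0=\rho/(8K)$, and
\[
 F_{y,h}(z)=h-\nabla U(z)+A(z)(z-y).
\]
For $v=z-z'$ we have the identity
\[
 A(z)(z-y)-A(z')(z'-y')=A(z)v-A(z)(y-y')+\bigl(A(z)-A(z')\bigr)(z'-y').
\]
If $|v|\le\kappa/2$ and $|z'-y'|\le\rho$, it combines with \eqref{eq:field} to give
\begin{equation}\label{eq:mono}
 \ip{F_{y,h}(z)-F_{y',h'}(z')}v\ge\tfrac\kappa4|v|^2-\bigl(|h-h'|+|A(z)(y-y')|\bigr)|v| .
\end{equation}

Suppose $\res(y,h)\le\theta_0$. Apply Brouwer's theorem to the map that sends $z$ to the projection of $z-F_{y,h}(z)$ on $\Omega\cap B(y,\rho)$. Let $z=\Psi(y,h)$ be a fixed point. It satisfies
\begin{equation}\label{eq:vi}
 \ip{F_{y,h}(z)}{z-u}\le0\qquad\text{for all }u\in\Omega\cap B(y,\rho).
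\end{equation}
By the definition of the normal cone, $\ip{F_{y,h}(y)}{z-y}\ge-\res(y,h)|z-y|$. Take $u=y$ in \eqref{eq:vi}, and $z'=y'=y$, $h'=h$ in \eqref{eq:mono}. This gives the first bound in \eqref{eq:corr}.

In particular $|z-y|\le\rho/2$, so by convexity \eqref{eq:vi} holds for all $u\in\Omega$. For two pairs as in the statement, $|z-z'|\le2\rho\le\kappa/2$. Adding their inequalities \eqref{eq:vi} shows that the left side of \eqref{eq:mono} is nonpositive. This gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:jensen}}

Fix the constants
\begin{gather*}
 \delta=\frac{\eps^2}{36K^2},\qquad\lambda=\frac K\delta,\qquad\eta=\frac1{K+\lambda},\qquad\theta=\min\Bigl\{\theta_0,\frac\delta{4K}\Bigr\},\\
 K'=K+\frac1{\eta\delta},\qquad T=\Bigl\lceil\frac{24K'^2}{\theta^2\delta^2}\Bigr\rceil,\qquad\omega=\frac\delta{2\lambda T},\qquad n=\Bigl\lceil\frac4{\omega^2}\Bigr\rceil .
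\end{gather*}
Put $\Lambda=R^{\,n^{T+1}}$, where $R>1$ is chosen in Step~3. In this proof, $C$ denotes constants that depend on $K$ and $\eps$ but not on $R$.

\emph{Step 1: ascent with nested spectral windows.}
Call an interval $(a,a']$ \emph{quiet} for $G$ if $\|(\Pi_{a'}-\Pi_a)G\|\le\omega$. Suppose $\|G\|\le2$. If an interval is cut into $n$ pieces of equal logarithmic length, then by orthogonality one piece is quiet for $G$.

Cut $(1,\Lambda]$ in this way, and choose a piece $(a_0,a_0']$ that is quiet for $X$. We prove the theorem with $a=a_0$. Set
\[
 m=\Pi_{a_0}X,\qquad Z=U(X)-U(\pi m),\qquad w=\delta+\frac{Z_+}{4K}\in[\delta,1],\qquad Y_0=X .
\]
For $j=0,\dots,T-1$, cut $(a_j,a_j']$ into $n$ pieces and choose one, $(a_{j+1},a_{j+1}']$, that is quiet for $Y_j-X$. Define
\[
 h_j=\lambda\Pi_{a_{j+1}}(Y_j-X),\qquad g_j=w\nabla U(Y_j)-h_j,\qquad Y_{j+1}=\pi(Y_j+\eta g_j).
\]
All these maps are Lipschitz on $M$. The last window satisfies $a_T'/a_T=R$. Write $\Pi=\Pi_{a_T'}$. Since the windows are nested,
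\begin{equation}\label{eq:quiet}
 \|\Pi X-m\|\le\omega\le\delta,\qquad\|h_j-\lambda\Pi(Y_j-X)\|\le\lambda\omega .
\end{equation}

\emph{Step 2: an approximate critical point.}
For $Y:M\to\Omega$, let
\[
 \cJ(Y)=\E_\mu[wU(Y)]-\frac\lambda2\|\Pi(Y-X)\|^2 .
\]
The $L^2(\mu)$ gradient of $\cJ$ is $\eta^{-1}$-Lipschitz. By \eqref{eq:quiet}, its value at $Y_j$ is within $\lambda\omega$ of $g_j$. Put $D_j=Y_{j+1}-Y_j$. By the definition of $\pi$,
\begin{equation}\label{eq:normal}
 g_j-D_j/\eta\in\mathsf N(Y_{j+1}),
\end{equation}
so $\ip{g_j}{D_j}\ge|D_j|^2/\eta$ pointwise. Since $\|D_j\|\le2$, Taylor's formula gives
\[
 \cJ(Y_{j+1})-\cJ(Y_j)\ge\frac{\|D_j\|^2}{2\eta}-2\lambda\omega=\frac{\|D_j\|^2}{2\eta}-\frac\delta T .
\]
Now $\cJ\le K$ and $\cJ(X)\ge-K$, so $\sum_j\|D_j\|^2\le2\eta(2K+\delta)\le6$. Fix $j<T$ with $\|D_j\|^2\le6/T$, and set $Y=Y_{j+1}$ and $h=h_j/w$. Then
\begin{equation}\label{eq:Y}
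 \cJ(Y)\ge\E_\mu[wU(X)]-\delta,\qquad\res(Y,h)\le K'|D_j| ,
\end{equation}
where the second bound comes from dividing \eqref{eq:normal} by $w$.

\emph{Step 3: the map $Y$ is slow.}
Let
\[
 u=\max\bigl\{K'|D_j|/\theta,\ \delta|h_j|/(4\lambda)\bigr\}.
\]
Since $\|h_j\|\le2\lambda$, Chebyshev's inequality and the choice of $T$ give $\mu(u>1/2)\le2\delta^2$. Let $\psi=\min\{1,(3-4u)_+\}$. On the open set $\{u<1\}$ the map $\Psi(Y,h)$ is defined, and it is locally Lipschitz by \eqref{eq:corr}. Hence
\[
 G=\psi\,\Psi(Y,h),
\]
extended by zero, is Lipschitz on $M$. We have $|G-Y|\le4K\theta\le\delta$ on $\{u\le1/2\}$ and $|G-Y|\le2$ elsewhere. Thus $\|G-Y\|\le3\delta$.

To bound $\cE(G)$, consider the function
\[
 W=1+\|\dd m\|_{\HS}+\sum_{i<T}\|\dd h_i\|_{\HS}.
\]
By \eqref{eq:spec} and $1\le a_0\le\dots\le a_T$, we have $\E_\mu W^2\le Ca_T$. Almost everywhere $|\dd w|\le W$. The recursion in Step~1 then gives $\|\dd Y_i\|_{\op}\le CW$ for all $i\le T$, and so $|\dd\psi|\le CW$. On $\{u<1\}$ we have $|h_j|\le4\lambda/\delta$, and therefore $\|\dd h\|_{\HS}\le CW$.

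Apply the second bound of \eqref{eq:corr} along each vector of an orthonormal tangent frame. Almost everywhere on $\{u<1\}$, with $A=A(\Psi(Y,h))$, we obtain
\[
 \|\dd(\Psi(Y,h))\|_{\HS}\le4K\bigl(\|\dd h\|_{\HS}+\|A\|_{\HS}\|\dd Y\|_{\op}\bigr)\le CW .
\]
Only the operator norm of $\dd Y$ enters here, which is why no dimension appears. It follows that $\cE(G)\le Ca_T$. By \eqref{eq:spec}, $\|G-\Pi G\|^2\le C/R$. Choose $R$ so that this is at most $\delta^2$. Then
\begin{equation}\label{eq:slow}
 \|Y-\Pi Y\|\le4\delta .
\end{equation}

\emph{Step 4: conclusion.}
Let $s=\|\Pi(Y-X)\|$. By \eqref{eq:quiet} and \eqref{eq:slow},
\[
 \|Y-\pi m\|\le\|Y-m\|\le5\delta+s.
\]
Since $U$ is $K$-Lipschitz and $w\le1$, the first bound in \eqref{eq:Y} gives
\[
 \E_\mu[wZ]\le\delta+K(5\delta+s)-\frac\lambda2s^2\le7K\delta .
\]
Finally, $wZ\ge Z_+^2/(4K)-2K\delta$. Hence $\|Z_+\|^2\le36K^2\delta=\eps^2$. \qed

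\section{TAP potentials: proofs of Theorems~\ref{thm:plateau}(i) and~\ref{thm:bary}(i)}\label{sec:tap}

\subsection{Almost concavity}

We treat spherical and Ising spins together. Fix $q_0\in(0,1]$, a closed interval $I$ with $0$ in its interior, and a Lipschitz function
\[
 d:[0,q_0]\times I\to[d_-,d_+]\subset(0,\infty),
\]
all independent of $N$. On the convex set $\Omega_N=\{x\in I^N:|x|^2\le q_0\}$, use the notation
\[
 \ell(t,u)=\int_0^ud(t,u')\,\dd u',\qquad\chi(x)=\frac{\xi''(|x|^2)}N\sum_{i=1}^N\frac1{d(|x|^2,x_i)} .
\]
A \emph{TAP correction} is a $C^1$ function $V$ on $\Omega_N$, with $V(0)$ independent of $N$, such that
\begin{equation}\label{eq:V}
 (\nabla V(x))_i=-\ell(|x|^2,x_i)-\chi(x)\,x_i .
\end{equation}

\begin{proposition}\label{prop:ac}
For every TAP correction $V$ and every $\delta>0$ there is $K$ such that, with high probability,
\[
 U(x)=f(x)+V(x)+3\delta(1-|x|^2)
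\]
is $K$-almost concave on $\Omega_N$.
\end{proposition}

\begin{proof}
Work on the event \eqref{eq:der}. Here $C$ depends only on $\xi$ and $d$. The function $\chi$ is bounded and Lipschitz with constant $C$, and $|\ell(t,u)-\ell(t',u)|\le C|t-t'||u|$. This gives the required bounds on $U$ and $\nabla U$. It remains to prove \eqref{eq:ac}.

Let $r>0$ be small, and let $\mathcal N\subset\Omega_N$ be a deterministic $r$-net with at most $(3/r)^N$ points. Fix $y\in\mathcal N$ and $z,z'\in\Omega_N\cap B(y,2r)$. Put
\[
 v=z-z',\qquad e=|\ip yv|+2r|v| .
\]
Then $|\ip{z'}v|\le e$ and $\bigl||z|^2-|z'|^2\bigr|\le2e$. Let $D$ be the diagonal matrix whose entry $D_i$ is the average of $d(|z|^2,\cdot)$ between $z_i'$ and $z_i$. By \eqref{eq:V}, the $i$th coordinate of $\nabla V(z)-\nabla V(z')$ is
\[
 -D_iv_i-\bigl[\ell(|z|^2,z_i')-\ell(|z'|^2,z_i')\bigr]-\chi(z)v_i-\bigl(\chi(z)-\chi(z')\bigr)z_i' .
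\]
Together with \eqref{eq:der}, this gives
\begin{equation}\label{eq:secant}
 \ip{\nabla U(z)-\nabla U(z')}v\le\ip v{(\nabla^2f(y)-D-\chi(y))v}-6\delta|v|^2+Ce|v| .
\end{equation}

The matrix $D$ depends on $z$ and $z'$, so we compare it with a small deterministic family. The mean square of $D_i-d(|y|^2,y_i)$ over $i$ is at most $Cr^2$. Hence the set $J$ of indices where this difference exceeds $\delta$ in modulus has at most $Cr^2\delta^{-2}N$ elements. Let $D^{y,J}$ be diagonal, with entries $d_-$ on $J$ and $d(|y|^2,y_i)$ off $J$. For $r$ small,
\begin{equation}\label{eq:DJ}
 D\succeq D^{y,J}-\delta,\qquad\frac{\xi''(|y|^2)}N\tr\bigl[(D^{y,J})^{-1}\bigr]\le\chi(y)+\delta .
\end{equation}
Also, for $r$ small, the number of index sets of this size or smaller is at most $\exp(\delta^2N/(8\xi''(1)))$.

Lemma~\ref{lem:upper} therefore applies to the families $\{D^{y,J}\}_J$. With high probability it provides orthogonal projections $P_y$, of rank at most a constant $k$ and with $P_yy=y$, such that $Q=\nabla^2f(y)-D^{y,J}-\chi(y)$ satisfies $\ip u{Qu}\le2\delta|u|^2$ on $\ker P_y$. Since $\|Q\|_{\op}\le C$,
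\[
 \ip v{Qv}\le2\delta|v|^2+C|P_yv||v| .
\]
Moreover $e\le|P_yv|+2r|v|$. Inserting these bounds and \eqref{eq:DJ} into \eqref{eq:secant}, we get, for $r$ small,
\begin{align*}
 \ip{\nabla U(z)-\nabla U(z')}v&\le(Cr-3\delta)|v|^2+C|P_yv||v|\\
 &\le-\delta|v|^2+C^2\delta^{-1}\ip v{P_yv}.
\end{align*}
The operator $C^2\delta^{-1}P_y$ has Hilbert--Schmidt norm at most $C^2\delta^{-1}\sqrt k$. Every ball of radius $r$ centered in $\Omega_N$ lies in some $B(y,2r)$ with $y\in\mathcal N$. This proves \eqref{eq:ac} for $K$ large.
\end{proof}

\subsection{The spherical bounds}

Let $\delta\in(0,1)$. Take $q_0=1$, $I=\R$ and $d(t,u)=d(t)=(\xi''(t)+\delta^2)^{1/2}$. Then $\Omega_N=B_N$, and
\[
 V(x)=\frac12\int_{|x|^2}^1\Bigl(d(t)+\frac{\xi''(t)}{d(t)}\Bigr)\dd t
\]
is a TAP correction. The function $U$ of Proposition~\ref{prop:ac} equals $f$ on $S_N$. Since $\xi''/d\le d\le\sqrt{\xi''}+\delta$, with high probability
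\begin{equation}\label{eq:Uup}
 U(x)\le\cT_N(x)+4\delta\le E_*(|x|^2)+5\delta\qquad\text{for all }x\in B_N .
\end{equation}

Let $(M,\mu,\sigma)$ be any reversible diffusion. Dividing distances on $M$ by $\sqrt N$ makes $\sigma$ a $1$-Lipschitz map into $B_N$ and multiplies eigenvalues by $N$. Theorem~\ref{thm:jensen} thus gives $\Lambda=\Lambda(\xi,\delta)$ and $a\le\Lambda/N$ such that $m=\Pi_a\sigma$ satisfies
\begin{equation}\label{eq:key}
 \bigl\|\bigl(f(\sigma)-U(\pi m)\bigr)_+\bigr\|\le\delta^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}(i)]
By \eqref{eq:Uup} and \eqref{eq:key}, we have $f(\sigma)\le E_*(|\pi m|^2)+6\delta$ outside a set of $\mu$-measure at most $\delta^2$. Where this holds, $|m|^2\ge|\pi m|^2\ge q_*(f(\sigma)-6\delta)$. The spectral theorem and $\|m\|\le1$ give
\[
 \sC(t)\ge e^{-at}\|m\|^2\ge\E_\mu\,q_*\bigl(f(\sigma)-6\delta\bigr)-\delta^2-\frac{\Lambda t}N .
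\]
We may assume $\eps\le1$. Take $\delta=\eps/6$ and $c=\eps/(2\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bary}(i)]
If $\gamma\ge2\Lambda/N$, then $\Pi_a$ is the projection on constants, so $m=b$. By \eqref{eq:Uup} and \eqref{eq:key}, $\E_\mu f(\sigma)\le\cT_N(b)+5\delta$.
\end{proof}

\section{Rapidly mixing measures: proofs of the matching bounds}\label{sec:fast}

Say that a probability measure $\nu$ on $S_N$, possibly singular, has \emph{Poincar\'e constant at most $P$} if $\Var_\nu F\le P\,\E_\nu\|\dd F\|_{\HS}^2$ for all smooth $F:S_N\to\R$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\nu$ have Poincar\'e constant at most $P$, and let $\mu=\nu e^{\tau\Delta}$ with $\tau>0$. Then $\mu$ has a smooth positive density and spectral gap at least $(P+2\tau)^{-1}$. There is a coupling $(X,X')$ of $\nu$ and $\mu$ with $\E|X-X'|^2\le2\tau$. If $\nu$ has barycenter zero, so does $\mu$.
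\end{lemma}

\begin{proof}
The heat kernel is smooth and positive. The sphere has nonnegative Ricci curvature, so $T=e^{\tau\Delta}$ satisfies
\[
 \|\dd TF\|_{\HS}^2\le T\|\dd F\|_{\HS}^2,\qquad T(F^2)-(TF)^2\le2\tau\,T\|\dd F\|_{\HS}^2;
\]
see \cite[Section~4.7]{BGL}. The bound on the gap follows from $\Var_\mu F=\Var_\nu(TF)+\E_\nu[T(F^2)-(TF)^2]$. The other claims hold because $T$ multiplies linear functions by $e^{-\tau(1-1/N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bary}(ii)]
Let $\delta>0$ be small. Fix a disorder for which \eqref{eq:der} and the conclusion of Lemma~\ref{lem:lower} hold, with the constant $\alpha$ of that lemma. In this proof, probabilities refer to auxiliary randomness, $C$ depends only on $\xi$, and all $o(1)$ terms are uniform in $x$.

\emph{Construction.}
Put $x_0=(1-\delta)x$ and $n=\lceil\delta^{-2}\rceil$. Let
\[
 s^2=\frac{1-|x_0|^2}n\in\Bigl[\frac\delta n,\frac1n\Bigr],\qquad q_j=|x_0|^2+js^2 .
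\]
Take independent seeds, with $g_0$ uniform on $S_N\cap x_0^\perp$ and $g_1,\dots,g_{n-1}$ uniform on $S_N$. Fix a smooth compactly supported $\phi:\R\to[0,1]$ that equals $1$ on $[-\delta,L]$ and vanishes below $-2\delta$. Set $x_1=x_0+sg_0$. For $1\le j<n$, set
\[
 u_j=\phi\bigl(\nabla^2f(x_j)-2\sqrt{\xi''(q_j)}\bigr)g_j,\qquad
 v_j=\frac{u_j^\perp}{\max\{|u_j^\perp|,\sqrt\alpha/2\}},\qquad x_{j+1}=x_j+sv_j,
\]
where $u_j^\perp$ is the component of $u_j$ orthogonal to $x_j$. For all values of the seeds and all $j\ge1$, we have $s^2\le|x_j|^2\le q_j\le1$. Each increment is odd in its own seed, so $(x_j)$ is a martingale.

\emph{Poincar\'e inequality.}
The map $Q\mapsto\phi(Q)$ on symmetric matrices is Lipschitz in operator norm, uniformly in $N$. This follows from Fourier inversion and $\|e^{itQ}-e^{itQ'}\|_{\op}\le|t|\|Q-Q'\|_{\op}$. By \eqref{eq:der} and induction, $x_n$ is a Lipschitz function of the seeds, with a constant depending only on $\xi$ and $\delta$. The same holds for
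\[
 X_z=\frac{x_n+z}{|x_n+z|},\qquad|z|\le s/2 .
\]
The product of the seed spheres has spectral gap at least $1/2$ for large $N$. Hence the law of $X_z$ has Poincar\'e constant at most some $P(\xi,\delta)$.

\emph{Energy.}
Condition on $x_j$, and suppose $|x_j|^2=q_j$. By the choice of $\phi$,
\[
 \ip{u_j}{\nabla^2f(x_j)u_j}\ge\bigl(2\sqrt{\xi''(q_j)}-2\delta\bigr)|u_j|^2 .
\]
By Lemma~\ref{lem:lower}, $|u_j|^2\ge\alpha/2$ with probability $1-o(1)$. Also $\E|u_j-u_j^\perp|^2\le1/N$. Thus, with probability $1-o(1)$,
\[
 |v_j|=1,\qquad|x_{j+1}|^2=q_{j+1},\qquad\ip{v_j}{\nabla^2f(x_j)v_j}\ge2\sqrt{\xi''(q_j)}-3\delta .
\]
Since $|x_1|^2=q_1$, this holds for all $1\le j<n$ with probability $1-o(1)$. In that case $|x_n|=1$. Expand $f$ to second order at each step. The linear terms have mean zero, so
\[
 \E f(x_n)\ge f(x_0)+s^2\sum_{j=1}^{n-1}\sqrt{\xi''(q_j)}-C(\delta+s^2+ns^3)-o(1)\ge\cT_N(x)-C\delta-o(1).
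\]
As $s\le\delta$, for large $N$ and all $|z|\le s/2$ we obtain
\[
 \E f(X_z)\ge\cT_N(x)-C\delta,\qquad|\E X_z-x|\le C\delta .
\]

\emph{Centering.}
If $x\ne0$, take $z=0$. If $x=0$, the Poincar\'e inequality for the seeds gives $\E\ip{x_n}z^2=O(1/N)$. Therefore $\E X_z=z(1+|z|^2)^{-1/2}+o(1)$, uniformly in $z$. The continuous map $z\mapsto\E X_z$ then points outward on $\{|z|=s/2\}$. By Brouwer's theorem it has a zero, which we take as $z$.

In both cases, apply Lemma~\ref{lem:smooth} to the law of $X_z$ with $\tau=\delta^2$, and choose $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}(ii)]
Let $x$ maximize $f$ on $\{|x|^2=q_*(E)\}$. With high probability, uniformly in $E\le E_0$, we have $\cT_N(x)\ge E-\eps/4$. Apply Theorem~\ref{thm:bary}(ii) with accuracy $\eps/4$. Then $\E_\mu f\ge E-\eps/2$ and $|b|^2\le q_*(E)+\eps$. The spectral gap gives $\Var_\mu f\le L^2/(cN)$, so $\mu(f\ge E-\eps)\ge1-\eps$ for large $N$. It also gives $\sC(t)\le|b|^2+e^{-ct}$.
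\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
If $b=0$, then $\gamma\le\cE(\sigma)/\|\sigma\|^2\le1$. Since $\cT_N(0)=\ALG$, Theorem~\ref{thm:bary} gives the lower bound for $E<\ALG$ and the upper bound for $E>\ALG$.

It remains to construct a centered measure with gap at least $c/N$ when $E<E_0$. We use a consequence of \cite[Corollary~1.7]{HS2}, valid for all mixtures without external field. For each fixed $k\ge2$, with high probability there are $x_1,\dots,x_k\in S_N$ with $f(x_i)\ge E_0-1/k$ and $|\ip{x_i}{x_j}|\le1/k$ for $i\ne j$. Their average $\bar x$ satisfies $|\bar x|^2\le2/k$.

Let $S'$ be the intersection of $S_N$ with a $k$-dimensional subspace containing these points. Let $\nu'$ be the uniform probability on $S'$, and let $\nu_y$ be $\nu'$ conditioned on $B(y,1/k)$. Define a probability measure by
\[
 \nu\propto\frac1k\sum_{i=1}^k\nu_{x_i}+|\bar x|\,\nu_{-\bar x/|\bar x|}+\frac1k\,\nu',
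\]
omitting the middle term if $\bar x=0$. The barycenter of $\nu_y$ is a fixed multiple of $y$, so $\nu$ is centered. Also $\E_\nu f\ge E_0-Ck^{-1/2}$.

The density of $\nu$ with respect to $\nu'$ lies between two positive constants depending only on $k$. The measure $\nu'$ has Poincar\'e constant at most $N/(k-1)$. Hence $\nu$ has Poincar\'e constant at most $C_kN$. Take $k$ large and apply Lemma~\ref{lem:smooth} with $\tau$ small.
\end{proof}

This last dynamics satisfies $\sC(t)\le e^{-ct/N}$ while putting most of its mass near depth $E_0$. So the time scale $N$ in Theorem~\ref{thm:plateau}(i) cannot be improved when $\ALG<E_0$.

\section{Glauber dynamics: proof of Theorem~\ref{thm:ising}}

\subsection{The Ising potential}

Choose a step function $\zeta$ with $\mathsf P(\zeta)\le\ALG^{\mathrm{Is}}+\eps/4$. On an interval $[t_j,t_{j+1})$ where $\zeta=\zeta_j$, the solution of \eqref{eq:pde} is
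\[
 \Phi(t,x)=\zeta_j^{-1}\log\E\exp\Bigl(\zeta_j\Phi\bigl(t_{j+1},x+\sqrt{\xi'(t_{j+1})-\xi'(t)}\,g\bigr)\Bigr).
\]
Here $g$ is standard Gaussian, and the right side is a plain expectation if $\zeta_j=0$.

By induction over these intervals, for $t<1$ the function $\Phi(t,\cdot)$ is even and smooth, with $\partial_{xx}\Phi>0$ and $|x|\le\Phi(t,x)\le|x|+C$. Thus $\partial_x\Phi(t,\cdot)$ is a bijection from $\R$ onto $(-1,1)$. Let $\ell(t,\cdot)$ be its inverse, and put
\[
 d(t,u)=\partial_u\ell(t,u)=\frac1{\partial_{xx}\Phi(t,\ell(t,u))},\qquad\Phi^*(t,u)=\min_{x\in\R}\bigl(\Phi(t,x)-ux\bigr).
\]
Fix $\rho\in(0,1)$, and take $I=[-\rho,\rho]$ and $q_0=\rho^2$, so that $\Omega_N=I^N$. On $[0,q_0]\times I$ the function $d$ is positive and continuous, and it is smooth on each closed strip between jumps of $\zeta$. It therefore satisfies the assumptions of Section~\ref{sec:tap}. Away from the jumps, \eqref{eq:pde} gives
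\[
 \partial_u\Phi^*=-\ell,\qquad\partial_t\Phi^*=-\tfrac12\xi''(t)\bigl(1/d+\zeta(t)u^2\bigr).
\]
Define
\[
 V(x)=\frac1N\sum_{i=1}^N\Phi^*(|x|^2,x_i)-\frac12\int_{|x|^2}^1t\,\xi''(t)\zeta(t)\,\dd t .
\]
In $\nabla V$ the two terms containing $\zeta$ cancel, because $N^{-1}\sum_ix_i^2=|x|^2$. What remains is \eqref{eq:V}. This holds off finitely many spheres, and then everywhere by continuity. So $V$ is a TAP correction.

We have $0\le\Phi^*(t,u)\le\Phi(t,0)\le\Phi(0,0)$. Also $f(0)=0$ and $\nabla f(0)=0$. Hence, on the event \eqref{eq:der}, the function $U$ of Proposition~\ref{prop:ac} satisfies
\begin{equation}\label{eq:Uis}
 f(\sigma)-C_1|x-\sigma|\le U(x)\le\mathsf P(\zeta)+C_1|x|^2+3\delta
\end{equation}
for all $x\in\Omega_N$ and $\sigma\in\{\pm1\}^N$. The constant $C_1$ depends only on $\xi$ and $\zeta$, and not on $\rho$. Fix $\delta\in(0,1)$ with $(C_1+4)\delta\le\eps/4$.

\subsection{From the cube to a torus and back}

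Let $\sigma\sim\mu$, with $\mu$ as in the theorem. Given $\sigma$, let $\vartheta_1,\dots,\vartheta_N$ be independent angles with densities proportional to $\exp(\sigma_i\cos\vartheta_i/\tau)$. The law of $\vartheta$ has a smooth positive density on the flat torus $M=(\R/2\pi\mathbb Z)^N$. The map
\[
 X(\vartheta)=(\rho\cos\vartheta_i)_{i\le N}
\]
is $N^{-1/2}$-Lipschitz from $M$ to $\Omega_N$. Choose $\rho$ near one and $\tau$ small, depending only on $\delta$, so that $\E|X-\sigma|^2\le\delta^2$.

Proposition~\ref{prop:ac} and Theorem~\ref{thm:jensen} give $m=\Pi_aX$, with $a\le\Lambda/N$, such that $\E U(X)\le\E U(\pi m)+\delta$. Since $|\pi m|\le|m|$, the bounds \eqref{eq:Uis} yield
\[
 \ALG^{\mathrm{Is}}+\eps-C_1\delta\le\mathsf P(\zeta)+C_1\|m\|^2+4\delta .
\]
Thus $\|m\|^2\ge\eps/(2C_1)$. Define $G(\sigma)=\E[m(\vartheta)\mid\sigma]$ at every vertex of the cube, using the kernel above. Then $\|G\|\le\|m\|\le1$, and
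\[
 \E\ip\sigma{G(\sigma)}=\E\ip\sigma m\ge\E\ip Xm-\delta=\|m\|^2-\delta\ge c_1:=\frac\eps{4C_1}.
\]

Let $\sigma^{(i)}$ be $\sigma$ with spin $i$ flipped. The flip changes only the conditional law of $\vartheta_i$, whose density is bounded below in terms of $\tau$. Therefore
\[
 |G(\sigma^{(i)})-G(\sigma)|\le\E\Bigl[\int_0^{2\pi}|\partial_im|\,\dd\vartheta_i\Bigm|\sigma\Bigr]\le C_\tau\,\E\bigl[\,|\partial_im|\bigm|\sigma\bigr].
\]
The Glauber Dirichlet form of $G$ thus satisfies
\[
 \cE^{\mathrm{Gl}}(G)\le\sum_i\E|G(\sigma^{(i)})-G(\sigma)|^2\le C_\tau^2\,\cE(m)\le\frac{C_\tau^2\Lambda}N .
\]
Let $P_t$ be the Glauber semigroup. The spectral theorem gives $\|G-P_{t/2}G\|^2\le t\,\cE^{\mathrm{Gl}}(G)$. Hence
\[
 \sC(t)^{1/2}=\|P_{t/2}\sigma\|\ge\E\ip\sigma{P_{t/2}G}\ge c_1-C_\tau\sqrt{\Lambda t/N}.
\]
This proves the first claim. If $b=0$, then $c\le\sC(cN)\le e^{-\gamma cN}$, which proves the second. \qed

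\section{Discussion and limitations}

\paragraph{What is and is not determined.}
For spherical models we have determined the optimal plateau. We have also determined the order of the optimal centered gap at depths $E<E_0$ other than $\ALG$. We have not determined the exponential relaxation rate of the Gibbs dynamics itself, which is asked for in \cite{BK}.

\paragraph{The constants.}
The constant $\Lambda$ is effective but extremely large, because of the nested spectral windows. The proof gives no useful information on a window around $\ALG$ that shrinks with $N$.

\paragraph{Open problems.}
It is natural to expect that $\ALG^{\mathrm{Is}}$ is sharp in Theorem~\ref{thm:ising}, with a randomized form of the algorithm of \cite{AMS} replacing Section~\ref{sec:fast}. A second problem is whether $N\Gamma_N(E)$ converges for $\ALG<E<E_0$. A third is to find a substitute for Theorem~\ref{thm:jensen} out of equilibrium, where it would bear on aging from a uniform start.

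\appendix

\section{Uniform Hessian estimates}\label{app}

Fix $y\in B_N$, and write $\xi''=\xi''(|y|^2)$. Differentiating the covariance of $f$ gives, for $u,u'\perp y$,
\begin{equation}\label{eq:cov}
 \E\bigl[\ip u{\nabla^2f(y)u}\ip{u'}{\nabla^2f(y)u'}\bigr]=\frac{2\xi''}N\ip u{u'}^2 .
\end{equation}
So the compression of $\nabla^2f(y)$ to $y^\perp$ is a GOE matrix with limiting spectral edge $2\sqrt{\xi''}$. The first lemma is due to Subag \cite{Sub21}.

\begin{lemma}[Many soft directions]\label{lem:lower}
For every $\delta>0$ there is $\alpha>0$ such that, with high probability, for all $y\in B_N$ the matrix $\nabla^2f(y)$ has at least $\alpha N$ eigenvalues that are at least $2\sqrt{\xi''(|y|^2)}-\delta$.
\end{lemma}

\begin{proof}
For fixed $y$, and with $\delta/2$ in place of $\delta$, the claim fails with probability at most $e^{-cN^2}$, uniformly in $y$. This follows from interlacing and the large deviation principle for the GOE spectral measure \cite{BG}. Take a union bound over a $\delta/(2L)$-net of $B_N$, and extend to all $y$ by \eqref{eq:der}.
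\end{proof}

\begin{lemma}[Few exceptional directions]\label{lem:upper}
For all $\delta,r\in(0,1)$ there is $k=k(\xi,\delta,r)$ with the following property. Let $\mathcal N\subset B_N$ be a deterministic set of at most $(3/r)^N$ points. For $y\in\mathcal N$, let $\mathcal D_y$ be a deterministic family of at most $\exp(\delta^2N/(8\xi''(1)))$ positive definite matrices. Then, with high probability, each $y\in\mathcal N$ has an orthogonal projection $P_y$ of rank at most $k$, with $P_yy=y$, such that
\begin{equation}\label{eq:upper}
 \ip u{(\nabla^2f(y)-D)u}\le\Bigl(\frac{\xi''(|y|^2)}N\tr D^{-1}+\delta\Bigr)|u|^2
\end{equation}
for all $u\in\ker P_y$ and all $D\in\mathcal D_y$.
\end{lemma}

\begin{proof}
Fix $y$, and let $g$ have independent standard Gaussian coordinates. By \eqref{eq:cov}, on unit vectors orthogonal to $y$, the increments of $\ip u{\nabla^2f(y)u}$ have variance
\[
 \frac{4\xi''}N\bigl(1-\ip u{u'}^2\bigr)\le\frac{4\xi''}N|u-u'|^2 .
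\]
The right side is the increment variance of $2\sqrt{\xi''}\ip gu$. The Sudakov--Fernique inequality, for processes with equal means, gives
\[
 \E\sup_{u\perp y,\,|u|=1}\ip u{(\nabla^2f(y)-D)u}\le\E\sup_{u\in\R^N}\bigl(2\sqrt{\xi''}\ip gu-\ip u{Du}\bigr)=\frac{\xi''}N\tr D^{-1}.
\]

Fix $D_1,\dots,D_k\in\mathcal D_y$. Let $W$ be the supremum of $\sum_{j\le k}\ip{u_j}{(\nabla^2f(y)-D_j)u_j}$ over orthonormal $u_1,\dots,u_k\perp y$. Then $\E W\le\xi''N^{-1}\sum_j\tr D_j^{-1}$. By \eqref{eq:cov}, each sum in this supremum has variance $2k\xi''/N$. Gaussian concentration gives
\[
 \mathbb P(W>\E W+k\delta)\le\exp\bigl(-k\delta^2N/(4\xi''(1))\bigr).
\]
A union bound over $y$ and $D_1,\dots,D_k$ gives total probability at most
\[
 (3/r)^N\exp\bigl(-k\delta^2N/(8\xi''(1))\bigr),
\]
which is at most $e^{-N}$ for $k$ large.

Outside this event, no $y^\perp$ contains $k$ orthonormal vectors that each violate \eqref{eq:upper} for some $D\in\mathcal D_y$. Choose a maximal orthonormal family of such vectors in $y^\perp$. Let $P_y$ be the projection on the span of this family and $y$. It has rank at most $k$, and by maximality \eqref{eq:upper} holds on its kernel.
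\end{proof}

\end{document}
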